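# The price of funding research without projects when productivity drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency that funds scientists on their past output always works with outdated information. We compute the worst-case cost of this in the model of Navascués and Budroni, where $N$ honest research units with unknown concave productivity functions share a budget, with no limits on individual grants. Each function may change by at most a factor $e^{\delta}$ per grant call, with $\delta\le 1$. If output is evaluated exactly, the largest fraction of the optimal productivity that a policy can guarantee at each late call, with probability at least one half, is $\exp[-(2+o(1))\delta r+o(1)]$ as $N\to\infty$, where $r\ln r+\delta r^2=\ln N$. In particular, it tends to $e^{-2\tau}$ when $\delta\ln N/\ln\ln N\to\tau$. The optimum can be tracked with vanishing loss if and only if $\delta=o(\ln\ln N/\ln N)$. With any fixed amount of log-normal noise, the condition becomes $\delta=o(1/\ln N)$. Finally, under exact evaluation and for $\delta\ln N\gg(\ln\ln N)^2$, proportional funding with a basic grant attains the optimal exponent.

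## I. Introduction

Many countries distribute part of their research budget according to past performance [1], and it has been argued that agencies should fund people and dispense with projects [2]. The obvious objection is that the past may be a poor guide. Some scientists run out of ideas, and others become able to lead a large group. A proposal could in principle announce such a change at once. An agency that only looks at output has to discover it.

Navascués and Budroni [3] introduced a model in which this objection can be weighed. Each research unit converts money into science through an unknown concave function, and the agency sees only the output of the grants that it awarded. They proved that a gradient scheme approaches the maximum total productivity when the functions are smooth, deterministic and constant in time. For noisy, slowly varying functions their guarantee, under regularity assumptions, is one half of the maximum. They set the goal of following the moving maximum itself, and left open when their candidate policy achieves it (Sect. VI of [3]).

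Here we ask when *any* policy achieves this goal, and how much is lost otherwise. The benchmark is an agency that knows all current productivity functions, as if it had read perfectly reliable proposals.

Related questions have been studied in online optimization. Besbes, Gur and Zeevi [4] showed that, in fixed dimension, a changing convex objective can be tracked exactly when its variation per period vanishes on average. Slivkins and Upfal [5] studied the steady-state cost of drift in multi-armed bandits. Budget allocation among fixed concave returns is treated in [6], with gradient feedback. The recent work [7] studies spending perturbations for drifting response curves of a parametric form. These results do not say how much drift a large community with arbitrary concave productivities can tolerate. The feedback here is special, since all units are observed at once, but almost all of them on tiny grants.

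We find that, for $N$ honest units whose productivities change by at most a factor $e^\delta$ per call, the answer is governed by a *search time* $r$, defined by

$$r\ln r+\delta r^2=\ln N. \tag{1}$$

If output is evaluated exactly and $N$ is large, the best worst-case efficiency at a given call is $e^{-2\delta r}$, to leading order in the exponent. An explicit policy attains it, and no policy does better, whatever its memory or use of randomness. The optimum can be tracked precisely when $\delta\ll\ln\ln N/\ln N$. Log-normal evaluation noise moves this threshold to $\delta\ll1/\ln N$. We also show that the proportional "rule of three" of [3], supplemented with a basic grant, has the optimal exponent when evaluation is exact and the drift is fast.

Our proofs use several known ideas. Hiding the best option behind layers of decoys underlies the $\log n/\log\log n$ bound of Balkanski and Singer on rounds of submodular maximization [8]. Our count of wasted calls resembles the work-and-depth argument of list scheduling [9]. Our tuning step is an exponentiated gradient method [10] with finite differences [11], restarted periodically as in [4]. The basic grant plays the role of the fixed share of [12].

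Sect. II defines the model and Sect. III states the main theorem. Sect. IV describes the policies, and Sect. V treats noise. We then discuss limitations and conclude. The main proofs are in the appendices.

## II. Time-dependent productivity functions: definition and properties

There are $N\ge3$ research units and a budget of $1$ at each call $k=0,1,2,\dots$ An *allocation* is a vector $x\ge0$ with $|x|\equiv\sum_ix_i\le1$. These are the free funding conditions of [3], except that money may be left unspent.

At call $k$, unit $i$ has a productivity function $g_i^k$ on $[0,1]$. We assume that

- (a) it is continuous, zero at the origin and positive elsewhere;
- (b) it is non-decreasing;
- (c) it is concave.

Hence the *rate* $f_i^k(x)=g_i^k(x)/x$ is non-increasing. We assume no smoothness and no known scale.

A *population* is a family $\{g_i^k\}_{i,k}$, fixed in advance and unknown to the agency. It has *volatility* $\delta\in[0,1]$ if

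$$e^{-\delta}g_i^k(x)\le g_i^{k+1}(x)\le e^{\delta}g_i^k(x)\qquad\text{for all } i,k,x. \tag{2}$$

After awarding the allocation $x^k$, the agency observes outputs $y_i^k\ge0$. The evaluation has *noise level* $\sigma$ if, given the past and $x^k$, each $y_i^k$ has mean $g_i^k(x_i^k)$ and standard deviation at most $\sigma g_i^k(x_i^k)$. It is *exact* if $\sigma=0$.

A *policy* chooses $x^k$ from all earlier observations, possibly at random. It may know $N$, $\delta$ and $\sigma$. Write $g^k(x)=\sum_ig_i^k(x_i)$, and let $g^k_\star$ be its maximum over allocations. The *efficiency* of the policy at call $k$ is

$$E_k=\frac{g^k(x^k)}{g_\star^k}.$$

Expectations are written $\langle\cdot\rangle$, and $C$ denotes an absolute constant whose value may change.

## III. The problem of tracking the optimal allocation

Suppose that evaluation is exact. A policy *guarantees* the efficiency $\rho$ if there is a $k_0$ such that $\Pr(E_k\ge\rho)\ge1/2$ for every $k\ge k_0$ and every population of volatility $\delta$. Let $\rho(N,\delta)$ be the supremum of the efficiencies that can be guaranteed.

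Let $r>1$ solve eq. (1). Since $\ln N\le2r^2$, we have $r\to\infty$ as $N\to\infty$, uniformly in $\delta$.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there is an $N_0$ such that the following holds for all $N\ge N_0$ and $\delta\in[0,1]$, under exact evaluation.*

*(i) There is a policy such that, for every population of volatility $\delta$ and every call $k\ge(1+\epsilon)r$,*

$$\Pr\left(E_k\ge(1-\epsilon)e^{-(2+\epsilon)\delta r}\right)\ge1-\epsilon.$$

*(ii) Let $T=\lfloor(1-\epsilon)r\rfloor$. There is a random population of volatility $\delta$ such that, for every policy, every $t\in\{0,\dots,T\}$ and every call $k\equiv t \pmod{2T}$,*

$$\Pr\left(E_k\le(1+\epsilon)e^{-2\delta t}\right)\ge1-\epsilon.$$

Part (ii) is proved in Appendix A and part (i) in Appendix C. Taking $t=T$ in (ii), we obtain, uniformly in $\delta$,

$$\ln\frac1{\rho(N,\delta)}=(2+o(1))\,\delta r+o(1). \tag{3}$$

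The same formula holds if the probability $1/2$ in the definition of $\rho$ is replaced by any fixed number in $(0,1)$.

To eliminate $r$, put $\ell=\ln r+\delta r$, so that $\ln N=r\ell$. Then $\ln\ln N=\ln r+o(\ell)$, and so $r(\ln\ln N+\delta r)=(1+o(1))\ln N$. Solving this quadratic gives

$$\ln\frac1{\rho(N,\delta)}=(1+o(1))\left(\sqrt{(\ln\ln N)^2+4\delta\ln N}-\ln\ln N\right)+o(1). \tag{4}$$

Two regimes are worth singling out.

- If $\delta\ln N/\ln\ln N\to\tau\in[0,\infty)$, then $\rho\to e^{-2\tau}$.
- If $\delta\ln N\gg(\ln\ln N)^2$, then $\rho=\exp[-(2+o(1))\sqrt{\delta\ln N}]$.

### Example

The following informal picture explains eq. (1). One unit, the *star*, can absorb the whole budget, and its rate grows like $e^{\delta t}$. The background rate falls like $e^{-\delta t}$. The other units are *decoys*, which perform exactly like the star up to some grant size and until some date.

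Decoys cannot be abundant, or else funding them would be a good policy. One that still imitates the star at time $t$ is worth $e^{2\delta t}$ times the background, and there are about $r$ grant sizes to cover. So the decoys of each size may absorb only a fraction of about $e^{-2\delta t}/r$ of the budget.

By concentrating its money on the units that still look like the star, the agency therefore multiplies the star's grant by about $re^{2\delta t}$ at time $t$. That grant has to climb from $1/N$ to $1$. This requires $\prod_{t\le r}re^{2\delta t}\approx N$, which is eq. (1). Meanwhile the star has pulled ahead by a factor $e^{2\delta r}$.

## IV. Funding policies

### A. The promotion scheme

The policy of Theorem 1(i) has two parts. A fast search finds, very roughly, how large a grant each unit may deserve. A slower procedure then tunes the grants within that range. We state the tuning result first.

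**Lemma 1.** *Let $0<\eta\le1/20$, $K\ge1$, and let $w$ be a positive vector with $|w|=1$. There is a procedure that runs for*

$$m=m(\eta,K,\sigma)\le C(1+\sigma^2)\eta^{-9}(1+\ln K)$$

*calls and returns an allocation $a$ with the following property. Suppose that $\delta m\le\eta^2$, and let $g$ be the productivity at the first of these calls. Then $\langle g(a)\rangle\ge(1-C\eta)g(z)$ for every allocation $z$ such that*

$$z_i\le Kw_i\quad\text{and}\quad g_i(z_i)\le Kw_i\,g(z)\qquad\text{for all } i. \tag{5}$$

*For $\sigma=0$ the procedure is deterministic.*

The proof is in Appendix B. With uniform $w$ one needs $K=N$, and tuning takes of order $\ln N$ calls, which is much more than $r$. The purpose of the search is to supply a better $w$.

Fix $\eta\le1/20$ with $1/\eta$ an integer, and set

$$s=\lceil\eta r\rceil,\qquad n=\frac1\eta+2,\qquad B=\frac r{\ln r},\qquad\Lambda=2\delta ns+\eta.$$

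If $\delta r\le(\ln r)^2$, let $K=e^\Lambda r^2$ and $m=m(\eta,K,0)$. Otherwise let $m=0$.

The agency first waits for a number of calls drawn uniformly from $\{0,\dots,s-1\}$. It then runs *epochs* of $s$ calls, each made of $s-m$ search calls followed by $m$ tuning calls. It keeps a *standing allocation* $a$ and a vector $p$ of *stakes*, both initially uniform. The *promotion scheme* runs each epoch as follows.

1. **First search call.** Replace $p_i$ by $\eta/N+\eta p_i/|p|$. Award $x=(1-2\eta)a+p$, and record each unit's observed rate $\phi_i=y_i/x_i$.

2. **Each later search call.** Unit $i$ is *eligible* if $p_i\le\eta/B$. Choose a cut-off $\chi>0$ and a set $S$ of eligible units, containing all those with $\phi_i>\chi$ and none with $\phi_i<\chi$, such that
$$\eta\le\sum_{i\in S}Bp_i\frac{\phi_i}{\chi}\le2\eta. \tag{6}$$
If no unit is eligible, take $S$ empty. *Promote* each $i\in S$ by replacing $p_i$ with $Bp_i\phi_i/\chi$. Award $(1-2\eta)a_i$ to every unit, plus the new stake $p_i$ to each promoted one. Update $\phi_i=y_i/x_i$ for $i\in S$.

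3. **Tuning.** Let $\hat x_i$ be the largest grant of unit $i$ in the search calls of the last $n$ epochs, including this one. Define the *ceilings* and weights
$$X_i=\min\{1,B\hat x_i/\eta\},\qquad w_i=X_i/|X|.$$
If $m>0$, run Lemma 1 and let its result be the new standing allocation. If $m=0$, set $a=w$.

A promoted stake grows by a factor of at least $B$. A unit with a high rate but little capacity is therefore soon pushed to a grant at which its rate is low, and it stops competing for promotions during that epoch.

### B. The rule of three with a basic grant

For fast drift a much simpler policy suffices. Start from the uniform allocation and set

$$x_i^{k+1}=\max\left\{\frac1{2N},\,\lambda_ky_i^k\right\}, \tag{7}$$

with $\lambda_k$ chosen so that $|x^{k+1}|=1$. This is the rule of three of [3] with a minimum grant. It requires no knowledge of $\delta$.

**Theorem 2.** *Under exact evaluation, for every population of volatility $\delta\le1$ and every $k\ge1+\ln(2N)$, policy (7) satisfies*

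$$E_k\ge\frac{e^{-2\sqrt{\delta\ln N}}}{C(\ln N)^2}.$$

See Appendix D for a proof. By eq. (4), the exponent is asymptotically optimal whenever $\delta\ln N\gg(\ln\ln N)^2$.

The basic grant cannot be dropped. Let $\delta>0$, and take linear units of slope $1$, except for one of slope $e^{\delta(|k-2L|-2L)}$. Under the plain rule of three, each share is proportional to the product of the unit's past slopes. At call $5L$ the exceptional unit has slope $e^{\delta L}$ and a share of at most $e^{-3\delta L^2}$. Hence $E_{5L}\to0$ as $L\to\infty$.

## V. Probabilistic productivity functions

We now allow $\sigma>0$. By *log-normal noise* we mean that each output is multiplied by an independent factor $e^{Z-v/2}$, where $Z$ is a centered Gaussian of variance $v=\ln(1+\sigma^2)$. This has noise level $\sigma$.

**Theorem 3.** *Let $0<\delta\le1$.*

*(i) There is a policy such that, for every population of volatility $\delta$, every noise of level $\sigma$ and every call $k\geq k_0(N,\delta,\sigma)$,*

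$$\langle E_k\rangle\ge1-C\left[(1+\sigma^2)\,\delta\ln N\right]^{1/11}.$$

*(ii) Under log-normal noise, for every integer $T\ge1$ there is a random population of volatility $\delta$ such that, for every policy, every $t\in\{0,\dots,T\}$ and every $k\equiv t\pmod{2T}$,*

$$\langle E_k\rangle\le e^{-2\delta t}+(1-e^{-2\delta t})\frac{1+\delta^2T^3/v}{\ln N}.$$

The proof is in Appendix E. Given volatilities $\delta_N\in(0,1]$, we say that *the optimum can be tracked* if there are policies for which

$$\inf_{\text{populations}}\ \liminf_{L\to\infty}\frac1L\sum_{k<L}\langle E_k\rangle\longrightarrow1\qquad(N\to\infty).$$

**Corollary.** *Under exact evaluation, the optimum can be tracked if and only if $\delta_N\ln N/\ln\ln N\to0$. Under log-normal noise of any fixed level $\sigma>0$, it can be tracked if and only if $\delta_N\ln N\to0$.*

*Proof.* By eq. (1), the first condition is equivalent to $\delta r\to0$. Sufficiency then follows from Theorems 1(i) and 3(i).

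Suppose that the relevant condition fails. Passing to a subsequence and lowering $\delta$, we may assume that $\delta r=c$ in the exact case, or $\delta\ln N=c$ in the noisy case, for a constant $c\in(0,1]$. Apply Theorem 1(ii) with $\epsilon$ small, or Theorem 3(ii) with $T=\lfloor c'\ln N\rfloor$ and $c'>0$ small. In both cases $\langle E_k\rangle$ is bounded away from $1$ whenever $T/2\le t\le T$, which covers at least a quarter of all calls. By Fatou's lemma, some realization of the population keeps the lower limit of the time average bounded away from $1$. $\square$

The goal in [3] compares summed outputs instead of averaging ratios. After discarding an initial transient, the thresholds are the same. Indeed, our guarantees hold call by call, and the populations used in the corollary have $1\le g_\star^k\le e$.

Between the two thresholds, noise changes the outcome completely. If $1\ll\delta\ln N\ll\ln\ln N$, exact evaluation gives $\rho\to1$. With any fixed log-normal noise, Theorem 3(ii) with $T=\lceil(\delta\ln N)^{1/4}/\delta\rceil$ gives infinitely many calls at which every policy has expected efficiency $o(1)$.

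## VI. Discussion

### A. Assumptions on the population

Our bounds concern the worst population of a given volatility, and real communities may be easier to follow. Theorem 1 is also asymptotic. Its error terms decay very slowly, so eq. (4) is not a numerical prediction for any existing agency.

We have assumed that units report honestly and that their productivity does not depend on earlier grants or on each other. We make no claim that the promotion scheme resists manipulation. Moreover, our benchmark has perfect information, and nothing here implies that actual proposals would recover the loss.

### B. Open problems

The constant $2$ in eq. (3) refers to the guarantee at each call. For the time-averaged efficiency we have located the threshold, but not the limiting curve. Under log-normal noise of fixed level, with $N$ large and $\delta\ln N$ small, Theorem 3 places the loss between orders $(\delta\ln N)^{1/3}$ and $(\delta\ln N)^{1/11}$, and we do not know the right exponent. Finally, we have not analyzed the modified gradient scheme of [3], beyond the limits that apply to all policies.

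## VII. Conclusion

We have determined how fast the productivity of a large community may change before past output ceases to be sufficient for near-optimal funding in the model of [3]. Under exact evaluation we have also found the worst-case loss beyond that point, to leading order in the exponent, together with a policy that attains it.

The tolerable volatility decreases only logarithmically with the number of units, which supports funding by past performance when productivity changes slowly. When it changes fast, the loss is set by the time needed to find out who can use a large grant.

## Appendix A: Proof of Theorem 1(ii)

Put $\ell=\ln r+\delta r$ and $c_0=1/(Nr\ell^3)$. Recall that $\ln N=r\ell$. All limits are uniform in $\delta$.

**The population.** Time is divided into independent episodes of $2T$ calls. In each one, draw a uniform index $I$ and, for every unit, a size $c_i\in[c_0,1]$ and a date $J_i\in\{0,\dots,T\}$. All these variables are independent, with

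$$\Pr(c_i\ge x)=\frac{c_0}x\quad(c_0\le x\le1),\qquad\Pr(J_i\ge t)=e^{-2\delta t}\quad(0\le t\le T).$$

At time $t\le T$ of the episode, the star $I$ has productivity $e^{\delta t}x$. Every other unit is a decoy, whose function has slope $e^{\delta(2\min\{t,J_i\}-t)}$ on $[0,c_i]$ and slope $e^{-\delta t}$ beyond. At time $T+t$ the functions are those of time $T-t$.

These functions are concave, and each slope changes by a factor $e^{\pm\delta}$ per call. All of them equal $x$ at times $0$ and $2T$. The episodes thus join into a population of volatility $\delta$.

At time $t\le T$ the optimum is $e^{\delta t}$, and a decoy with grant $x$ produces at most $e^{-\delta t}(x+c_ie^{2\delta J_i})$. Hence

$$E_t\le x_I^t+e^{-2\delta t}(1+W),\qquad W=\sum_ic_ie^{2\delta J_i}. \tag{A1}$$

**The decoys contribute little.** For large $N$,

$$\langle c_i\rangle=c_0\left(1+\ln\frac1{c_0}\right)\le2c_0r\ell,\qquad\langle e^{2\delta J_i}\rangle=1+T(1-e^{-2\delta})\le2\ell.$$

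So $\langle W\rangle\le4/\ell$, and $W\to0$ in probability.

**The star is found late.** Condition on the earlier episodes and on the agency's random choices. Let *world $i$* be the episode with $I=i$, and let *world $0$* be the one in which all $N$ units are decoys. Write $\xi_i^t$ for the grant of unit $i$ at time $t$ in world $i$, and put

$$M_i^t=\max\{c_0,\xi_i^0,\dots,\xi_i^t\},\qquad M_i^{-1}=c_0.$$

These quantities do not depend on $(c_i,J_i)$.

Suppose that $J_i\ge t$ and $c_i\ge M_i^{t-1}$. By induction on time, worlds $0$ and $i$ then produce the same outputs before time $t$. So unit $i$ receives $\xi_i^t$ in world $0$ as well. Given the parameters of the other units, this event has probability $e^{-2\delta t}c_0/M_i^{t-1}$. The budget constraint in world $0$ therefore gives

$$\sum_i\left\langle\xi_i^t\,\frac{e^{-2\delta t}c_0}{M_i^{t-1}}\right\rangle\le1.$$

Let $A_t=r\ell^3e^{2\delta t}\ge1$ and $Z_t=\xi_I^t/(A_tM_I^{t-1})$. Since $I$ is uniform, the last inequality says that $\langle Z_t\rangle\le1$. Also,

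$$M_I^t/M_I^{t-1}=\max\{1,A_tZ_t\}\le A_te^{Z_t}.$$

By Markov's inequality, $\sum_{t=0}^TZ_t\le(T+1)\sqrt\ell$ with probability at least $1-\ell^{-1/2}$. In that case

$$\ln\frac{M_I^T}{c_0}\le(T+1)\left(\ln r+\delta T+3\ln\ell+\sqrt\ell\right)\le(1-\epsilon+o(1))\ln N.$$

Since $c_0\le1/N$, it follows that $x_I^t\le N^{-\epsilon/2}$ for all $t\le T$. Finally, $e^{2\delta T}\le e^{2\ell}=N^{2/r}$, so $x_I^t=o(e^{-2\delta t})$. Eq. (A1) now gives $E_t\le(1+o(1))e^{-2\delta t}$ with probability $1-o(1)$. $\square$

## Appendix B: Proof of Lemma 1

**The procedure.** Set

$$M=\frac4\eta,\qquad\gamma=\frac\eta M,\qquad\nu=\left\lceil\frac{1+\sigma^2}{\eta^6}\right\rceil,\qquad h=\left\lceil\frac{1+\ln K}{\gamma\eta}\right\rceil.$$

Start from $p=w$ and perform $h$ steps of $2\nu$ calls each, so that $m=2\nu h$.

In a step, award $p$ for $\nu$ calls and then $(1-\eta)p$ for $\nu$ calls. Let $Y_i$ and $Y_i'$ be the two average outputs of unit $i$, and let $Y=\sum_iY_i$. Define

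$$\hat d_i=\frac{(1+7\eta^2)Y_i-Y_i'}{\eta p_i}.$$

Let $b_i$ be the point of $[0,M]$ closest to $\hat d_i/Y$, with $b=0$ if $Y=0$. Replace $p_i$ by $p_i(1+\gamma b_i)/(1+\gamma\, b\cdot p)$, which preserves $|p|=1$. At the end, return the average $a$ of the $h$ vectors $p$ that were used.

**A reference point.** Let $z$ satisfy (5), with $R=g(z)>0$, and put

$$q_i=(1-\eta)z_i+\eta\,g_i(z_i)/R.$$

Then $|q|\le1$ and $q_i\le Kw_i$. Moreover,

$$g_i(q_i)\ge(1-\eta)g_i(z_i),\qquad Mq_i\ge4g_i(z_i)/R. \tag{B1}$$

**One step.** Condition on the history before a step. Put $P_i=g_i(p_i)$, $P=g(p)$ and

$$d_i=\frac{g_i(p_i)-g_i((1-\eta)p_i)}{\eta p_i},$$

so that $0\le d_ip_i\le P_i$. For all $x$ we have $g_i(x)\le P_i+d_i(x-(1-\eta)p_i)$. This follows from monotonicity inside $[(1-\eta)p_i,p_i]$ and from concavity outside it. Hence

$$d_i(q_i-p_i)\ge g_i(q_i)-(1+\eta)P_i. \tag{B2}$$

Call unit $i$ *well measured* if

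$$|Y_i-P_i|\le3\eta^2P_i,\qquad|Y_i'-g_i((1-\eta)p_i)|\le3\eta^2P_i,\qquad|Y-P|\le3\eta^2P.$$

Since $\delta m\le\eta^2$, drift shifts the means of $Y_i$ and $Y_i'$ by at most $2\eta^2P_i$. The errors of different calls are martingale differences, so both variances are at most $2\eta^6P_i^2$. By the triangle inequality, the same bounds hold for $Y$ with $P$ in place of $P_i$. By Chebyshev's inequality, each unit is well measured with probability at least $1-6\eta^2$.

A well measured unit satisfies $d_i\le\hat d_i\le d_i+14\eta P_i/p_i$. It follows that

$$Yb_i(q_i-p_i)\ge\min\{g_i(q_i),MYq_i\}-(1+15\eta)P_i.$$

Indeed, if $Yb_i=\hat d_i$, use (B2). Otherwise $b_i=M$ and $Yb_ip_i\le\hat d_ip_i\le(1+14\eta)P_i$. Dividing by $Y$ and using (B1), we get

$$b_i(q_i-p_i)\ge(1-2\eta)\frac{g_i(z_i)}R\min\left\{\frac RP,4\right\}-(1+16\eta)\frac{P_i}P. \tag{B3}$$

For a well measured unit we also have $b_ip_i\le(1+16\eta)P_i/P$.

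For any other unit, $b_ip_i\le Mp_i$, and (B3) fails by at most $Mp_i+4g_i(z_i)/R$. Now take expectations and sum over $i$. Since $6\eta^2M=24\eta$, and $\min\{1/u,4\}-1\ge1-u$ for all $u>0$, we obtain

$$\langle b\cdot(q-p)\rangle\ge1-\frac PR-C\eta,\qquad\langle b\cdot p\rangle\le3. \tag{B4}$$

**All steps.** Consider $\Psi=\sum_iq_i\ln p_i$. Since $0\le\gamma b_i\le\eta$, one step increases $\Psi$ by at least

$$\gamma(1-\eta)\,b\cdot q-\gamma\,b\cdot p=\gamma\left[(1-\eta)\,b\cdot(q-p)-\eta\,b\cdot p\right].$$

On the other hand, if $p$ is the final vector, the total increase is

$$\sum_iq_i\ln\frac{p_i}{w_i}\le\sum_{q_i>0}q_i\ln\frac{Kp_i}{q_i}\le\ln K+1\le\gamma\eta h.$$

Together with (B4), this shows that the average of $\langle1-P/R\rangle$ over the $h$ steps is at most $C\eta$. By concavity, $\langle g(a)\rangle\ge(1-C\eta)R$. $\square$

## Appendix C: Performance of the promotion scheme

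We prove Theorem 1(i). Throughout, $\eta$ is fixed and $N\to\infty$, uniformly in $\delta$.

### 1. The scheme is well defined

If $\delta r\le(\ln r)^2$, then $\ln K$ and $m$ are $O((\ln r)^2)$. So in all cases $m=o(s)$ and $\delta m=o(1)$.

To satisfy (6), let $F(\chi)$ be the sum of $Bp_i\phi_i/\chi$ over the eligible units with $\phi_i>\chi$. This function is non-increasing and right-continuous. It diverges as $\chi\to0$ and vanishes for large $\chi$. Take the least $\chi$ with $F(\chi)\le\eta$. The left limit of $F$ there is at least $\eta$, and each eligible unit with $\phi_i=\chi$ contributes $Bp_i\le\eta$ to it. Adding these units one at a time, we reach (6).

Every search call thus pays at most $2\eta$ in stakes and respects the budget. After the first reset, all stakes lie in $[\eta/N,2\eta]$. At the end of an epoch $|p|\le2\eta s$, so the next reset divides no stake by more than $2s$.

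### 2. A reference rate

Consider the $n$-th epoch or a later one. Let $k_1$ be the call following its last search call, and write $g_i$, $f_i$, $g_\star$ for the quantities at call $k_1$. Number the last $n$ epochs backwards by $j=1,\dots,n$.

The search calls of epoch $j$ lie within $js$ calls of $k_1$. In all of them the grant of unit $i$ is at most $X_i$. Every value taken by a stake is paid when it is set, so also $p_i\le\hat x_i\le X_i$.

Define the concave functions $\tilde g_i(x)=g_i(\min\{x,X_i\})$ on $[0,\infty)$. For $\theta>0$, let $u_i(\theta)$ be the largest $u\ge0$ with $\tilde g_i(u)\ge\theta u$. Then $\tilde g_i(x)\ge\theta x$ exactly when $x\le u_i(\theta)$, with equality at $u_i(\theta)$.

The sum $|u(\theta)|$ tends to $\infty$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. We can therefore fix $\theta$ such that

$$|u(\theta)|\ge\frac1\eta>|u(e^\eta\theta)|. \tag{C1}$$

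Put $\theta_j=e^{\eta+\delta js}\theta$.

### 3. The cut-off is rarely high

We claim that epoch $j$ has at most $2B/\eta^2$ calls with $\chi>\theta_j$.

Write $u_i'=u_i(e^\eta\theta)$. Suppose that unit $i$, with current stake $p_i$, is promoted in such a call. Its rate $\phi_i\ge\chi>\theta_j$ was recorded during this epoch, on a grant of at least $p_i$. By eq. (2) and the monotonicity of rates,

$$\theta_jp_i<\phi_ip_i\le e^{\delta js}\tilde g_i(p_i).$$

This gives $p_i\le u_i'$, and hence $\phi_ip_i\le e^{\delta js}\tilde g_i(u_i')=\theta_ju_i'$. The new stake is therefore at most $Bu_i'$.

Within an epoch, each promotion multiplies a stake by at least $B\ge2$. So the stakes paid to unit $i$ in all such calls add up to at most $2Bu_i'$. By (C1), the total over all units is at most $2B/\eta$. Each of these calls pays at least $\eta$, and the claim follows.

### 4. The ceilings are high enough

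We claim that

$$f_i(X_i)\le e^\Lambda\theta\qquad\text{whenever }X_i<1. \tag{C2}$$

Suppose that unit $i$ violates this. Since $X_i<1$, it is eligible throughout the last $n$ epochs. Every rate recorded for it in epoch $j$ satisfies

$$\phi_i\ge e^{-\delta js}f_i(X_i)>e^{\Lambda-\delta js}\theta=e^{2\delta s(n-j)}\theta_j.$$

So whenever $\chi\le\theta_j$ the unit is promoted, and its stake grows by a factor of at least $Be^{2\delta s(n-j)}$. By the previous subsection, this happens at least $s-m-1-2B/\eta^2=(1-o(1))s$ times in epoch $j$. Stakes decrease only at resets. Over the $n$ epochs, $\ln p_i$ therefore increases by at least

$$(1-o(1))\left[ns\ln B+\delta s^2n(n-1)\right]-n\ln(2s).$$

Now $ns\ge(1+2\eta)r$, $(n-1)s\ge r$ and $\ln B=(1-o(1))\ln r$. By eq. (1), the increase is at least $(1+2\eta-o(1))\ln N$. But stakes lie in $[\eta/N,2\eta]$, so it is at most $\ln(2N)$. This contradiction proves (C2).

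### 5. The cost of the ceilings

Let $R$ be the maximum of $g(z)$ over allocations with $z_i\le X_i$ for all $i$. Equivalently, $R$ is the maximum of $\tilde g(z)=\sum_i\tilde g_i(z_i)$ over all allocations.

Let $x^\star$ attain $g_\star$. Let $\mu$ be the sum of its entries with $x_i^\star>X_i$, and let $x'$ be $x^\star$ with those entries set to zero. Those units have $X_i<1$, so (C2) gives

$$g_\star\le g(x')+e^\Lambda\theta\mu.$$

By (C1), the vector $\zeta=u(\theta)/(\eta|u(\theta)|)$ satisfies $\zeta\le u(\theta)$ and $|\zeta|=1/\eta$. Hence $\tilde g(\zeta)\ge\theta/\eta$. Both $\eta\zeta$ and $(1-\eta\mu)x'+\eta\mu\zeta$ are allocations. By concavity,

$$R\ge\theta,\qquad R\ge(1-\eta)g(x')+\theta\mu\ge(1-\eta)e^{-\Lambda}g_\star. \tag{C3}$$

### 6. End of the proof

Let $z$ attain $R$, with $z_i\le X_i$. For large $N$ we have $|X|\le Bns/\eta\le r^2$, so $z_i\le X_i\le r^2w_i$.

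If $m=0$, then $\delta r>(\ln r)^2$ and $g(a)=g(w)\ge R/r^2\ge e^{-\eta\delta r}R$.

If $m>0$, note that $g_i(z_i)\le e^\Lambda RX_i$. For $X_i=1$ this is immediate, and for $X_i<1$ it follows from (C2) and $\theta\le R$. So (5) holds with $K=e^\Lambda r^2$, and Lemma 1 gives $g(a)\ge(1-C\eta)R$.

Each search call $k$ of the next epoch awards at least $(1-2\eta)a$ and lies within $s$ calls of $k_1$. By (C3), in both cases

$$E_k\ge(1-2\eta)e^{-2\delta s}\frac{g(a)}{g_\star}\ge(1-C\eta)\,e^{-2\delta(n+1)s-\eta\delta r}.$$

Because of the random initial wait, any given call $k\ge(n+1)s$ is a search call of this kind with probability $1-m/s=1-o(1)$. For large $N$ we have $(n+1)s\le(1+4\eta)r$. Choosing $\eta$ small in terms of $\epsilon$ proves Theorem 1(i). $\square$

## Appendix D: Performance of the rule of three with a basic grant

Write $P_k=g^k(x^k)$. Summing (7) gives $1\le1/2+\lambda_kP_k$, so

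$$\frac{x_i^{k+1}}{x_i^k}\ge\frac{f_i^k(x_i^k)}{2P_k}. \tag{D1}$$

We use a truncated version of the potential of [3],

$$G^k(x)=\sum_i\int_{1/(6N)}^{x_i}\frac{g_i^k(u)}u\,du.$$

Since $x_i^k\ge1/(2N)$, we have $\frac23P_k\le G^k(x^k)\le P_k\ln(6N)$.

By the monotonicity of $g_i^k$,

$$G^k(x^{k+1})-G^k(x^k)\ge\sum_iy_i^k\ln\frac{x_i^{k+1}}{x_i^k}\ge0.$$

The second inequality holds because (7) maximizes $\sum_iy_i^k\ln x_i$ over allocations with all $x_i\ge1/(2N)$. This is the usual monotonicity argument for proportional updates [13]. Thus $G^{k+1}(x^{k+1})\ge e^{-\delta}G^k(x^k)$, and

$$P_{k-t}\le Qe^{\delta t}P_k,\qquad Q=\tfrac32\ln(6N). \tag{D2}$$

Let $n$ be the least positive integer with $n+\delta n(n-1)\ge\ln(2N)$. Then $n\le1+\ln(2N)$ and $\delta n\le\sqrt{\delta\ln(2N)}+2\delta$. Fix $k\ge n$, and let $\hat x_i=\max_{1\le t\le n}x_i^{k-t}$.

We claim that $f_i^k(\hat x_i)\le2eQe^{2\delta n}P_k$ for every $i$. Otherwise, (D1), (D2) and eq. (2) give

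$$\ln\frac{x_i^k}{x_i^{k-n}}>\sum_{t=1}^n\left[1+2\delta(n-t)\right]\ge\ln(2N),$$

which is impossible for grants in $[1/(2N),1]$.

Finally, $g_i^k(x)\le g_i^k(\hat x_i)+xf_i^k(\hat x_i)$ for all $x$, and $g^k(\hat x)\le\sum_{t=1}^ne^{\delta t}P_{k-t}$. Hence

$$g_\star^k\le(n+2e)Qe^{2\delta n}P_k\le C(\ln N)^2e^{2\sqrt{\delta\ln N}}P_k.\qquad\square$$

## Appendix E: Proof of Theorem 3

**(i)** In Lemma 1 take $w$ uniform and $K=N$, so that (5) holds for every allocation. Set $\eta=C_0[(1+\sigma^2)\delta\ln N]^{1/11}$, where $C_0$ is an absolute constant large enough that $\delta m\le\eta^2$. If $\eta>1/20$, the claim is trivial for a suitable $C$.

Use cycles of $m'=\lceil m/\eta\rceil$ calls, after an initial wait drawn uniformly from $\{0,\dots,m'-1\}$. In each cycle, run Lemma 1 and award its result in the remaining calls.

Any given call $k\ge m'$ is one of those remaining calls with probability at least $1-\eta$. Conditioned on this, $\langle E_k\rangle\ge(1-C\eta)e^{-2\delta m'}$. Since $\delta m'\le2\eta$, the claim follows.

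**(ii)** Use independent episodes of $2T$ calls, with the second half retracing the first, as in Appendix A. At time $t\le T$, a uniformly chosen unit $I$ has productivity $e^{\delta t}x$, and all others have $e^{-\delta t}x$. Then

$$E_t\le e^{-2\delta t}+(1-e^{-2\delta t})\,x_I^t.$$

We may assume that the agency sees the noisy slope of every unit, funded or not. Let $\mathbb P_1$ be the joint law of $I$ and of everything the agency knows before time $t$, including its random choices. Let $\mathbb P_0$ be the corresponding law if unit $I$ behaves like the others during this episode.

At each time $t'<t$, the two laws differ only by a shift of $2\delta t'$ in the mean of one Gaussian of variance $v$. Their relative entropy is thus

$$D(\mathbb P_1\|\mathbb P_0)=\sum_{t'<t}\frac{2\delta^2t'^2}v\le\frac{\delta^2T^3}v.$$

Under $\mathbb P_0$ the index $I$ is independent of $x^t$, so $\langle x_I^t\rangle_0\le1/N$. Since $N^x\le1+Nx$ on $[0,1]$, we get $\langle N^{x_I^t}\rangle_0\le2$.

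The Gibbs variational inequality states that $\langle H\rangle_1\le D(\mathbb P_1\|\mathbb P_0)+\ln\langle e^H\rangle_0$ for every bounded $H$. With $H=x_I^t\ln N$ it gives

$$\langle x_I^t\rangle_1\le\frac{\ln2+\delta^2T^3/v}{\ln N},$$

which proves the claim. $\square$
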